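# A least squares proof of asymptotic normality for the projected two-sample test under spiked covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu test the equality of two high dimensional normal means by projecting out the leading sample principal components. They prove that their statistic is asymptotically normal when $p/n^2\to0$. This paper gives a short, self-contained proof of that theorem. A single least squares comparison controls both the spiked variance that survives the projection and the bias of the noise variance estimator. The statistic then reduces to one $\chi^2_p$ variable. No eigenvalue expansion, eigenvector perturbation theorem or conditional central limit theorem is needed. The proof also removes the upper bound on the spikes and the balance condition on the sample sizes. Under the null hypothesis it needs no condition on the size of the spikes.

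*Keywords:* high dimension, least squares, mean test, principal components, spiked covariance model

## 1. Introduction

Let $X_{k,i}\sim N_p(\mu_k,\mathbf\Sigma)$, $i=1,\dots,n_k$, $k=1,2$, be independent observations. The hypotheses of interest are

$$H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2, \tag{1}$$

and $p$ grows together with $n=n_1+n_2$. Put $m=n-2$ and $\tau=1/n_1+1/n_2$. Write $\bar X_1,\bar X_2$ for the sample means and $\mathbf S=m^{-1}\sum_{k,i}(X_{k,i}-\bar X_k)(X_{k,i}-\bar X_k)^T$.

The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) for (1) compare a centered version of $\|\bar X_1-\bar X_2\|^2$ with a normal law. This approximation fails when a few eigenvalues of $\mathbf\Sigma$ dominate, as they may in the spiked model

$$\mathbf\Sigma=\mathbf V\mathbf\Lambda\mathbf V^T+\sigma^2\mathbf I_p,\qquad \mathbf V^T\mathbf V=\mathbf I_r,\qquad \mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r). \tag{2}$$

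One remedy is to estimate the dominant directions and remove them. Aoshima and Yata (2018) do so with noise-reduced eigenvectors, and Wang, Huang and Feng (2026) do so for time series. P. Wang (2026) instead gives these directions negative weights and calibrates the test by rotations.

Our subject is the statistic $T_2$ of Wang and Xu (n.d.), hereafter WX, which removes the first $r$ eigenvectors of $\mathbf S$. The main result of WX is their Theorem 3, the asymptotic normality of $T_2$ under the null hypothesis and local alternatives. The works above concern other statistics, and the argument of Wang and Xu is the only earlier proof of this theorem known to us. Our numbering and comparisons refer to their manuscript; we have not consulted the related journal article, Wang and Xu (2018).

WX expand the leading eigenvalues of $\mathbf S$ and prove ratio consistency of the estimated spikes. They bound the error of the sample eigenspace by applying a $\sin\Theta$ theorem to an auxiliary matrix. They then apply a central limit theorem for quadratic forms, conditionally on $\mathbf S$ and along subsequences.

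We start from the fact that the sample principal subspace fits the data at least as well as the true one. The two fits differ only within a space of dimension at most $2r$. Pythagoras' theorem on this space supplies both estimates that the theorem requires. The matrix inequalities involved are of known types, and they are credited and proved below. Our contribution is to show that they suffice.

Section 2 states the two inequalities. Section 3 recalls the test and states the theorem, and Section 4 compares the two proofs. All proofs are in Appendices A and B.

## 2. Least squares properties of principal components

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. All projections are orthogonal. The first lemma is deterministic.

**Lemma 1.** *Let $\mathbf Y=\mathbf M+\mathbf G$ be $p\times m$ matrices, where $\mathbf P\mathbf M=\mathbf M$ for some projection $\mathbf P$ of rank $r$. Let $\hat{\mathbf P}$ project onto the span of $r$ leading eigenvectors of $\mathbf Y\mathbf Y^T$, and put $\hat{\mathbf H}=\mathbf I_p-\hat{\mathbf P}$. Then*

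$$0\le\|\mathbf G\|_F^2-\|\hat{\mathbf H}\mathbf Y\|_F^2\le 2r\|\mathbf G\|^2,\qquad \|\hat{\mathbf H}\mathbf M\|_F^2\le 8r\|\mathbf G\|^2. \tag{3}$$

**Remark 1.** The second bound in (3) is known, with a better constant, from Zhang and Xia (2018) and Luo et al. (2021, Theorem 2). Our proof gives both bounds at once. It uses the standard device of low rank estimation: compare the fit with the truth, and note that their difference has rank at most $2r$.

The only random matrix estimate we need is a crude bound on $\|\mathbf G\|$.

**Lemma 2.** *If $\mathbf G$ is a $p\times m$ matrix of independent $N(0,1)$ variables, then $\mathrm E\|\mathbf G\|^2\le4(p+2m)$.*

**Remark 2.** Sharper bounds are classical (Davidson and Szarek, 2001). This one follows from chi-squared moments by applying $\mathbf G$ to a random vector. The idea of a random test vector is used by Dixon (1983), and in moment form by Dartois and McKenna (2026).

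## 3. The projection test

We work under the following assumption, which leaves the size of the spikes free.

**Assumption 1.** *Model (2) holds with $\lambda_1\ge\dots\ge\lambda_r\ge0$. Both $n$ and $p$ tend to infinity, while $r\ge1$ and $\sigma^2>0$ stay fixed.*

Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\mathbf S$, and let $\hat{\mathbf P}$ project onto the span of its first $r$ eigenvectors. Put

$$\mathbf P=\mathbf V\mathbf V^T,\qquad \mathbf H=\mathbf I_p-\mathbf P,\qquad \hat{\mathbf H}=\mathbf I_p-\hat{\mathbf P}.$$

In the notation of WX, $\mathbf H=\tilde{\mathbf V}\tilde{\mathbf V}^T$ and $\hat{\mathbf H}=\hat{\tilde{\mathbf V}}\hat{\tilde{\mathbf V}}^T$. Their estimators of $\sigma^2$ and $\lambda_i$ are

$$\hat\sigma_*^2=\frac{m}{(m-r)(p-r)}\sum_{j>r}\ell_j,\qquad \hat\lambda_i=\ell_i-\frac{p+m-r}{m}\hat\sigma_*^2, \tag{4}$$

and their statistic is

$$T_2=\|\hat{\mathbf H}(\bar X_1-\bar X_2)\|^2-\tau(p-r)\hat\sigma_*^2-\tau\sum_{i=1}^rc_i,\qquad c_i=\frac{p\hat\sigma_*^2\hat\lambda_i}{n\hat\lambda_i+(n+p)\hat\sigma_*^2}. \tag{5}$$

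We may assume $m,p>r$, so that $\hat\sigma_*^2>0$ almost surely. All the effects of estimation are bounded on one scale,

$$\eta=1+p/n.$$

**Proposition 1.** *Under Assumption 1,*

(a) $\|\hat{\mathbf H}\mathbf V\mathbf\Lambda^{1/2}\|_F^2=O_P(\eta)$;

(b) $(p-r)\hat\sigma_*^2=p\sigma^2+O_P(\eta)$, *and hence* $\hat\sigma_*^2\xrightarrow{P}\sigma^2$;

(c) $c_i=O_P(\eta)$ *for* $i=1,\dots,r$.

**Remark 3.** The quantity in (a) equals $\operatorname{tr}(\hat{\mathbf H}\mathbf\Sigma)-\operatorname{tr}(\mathbf H\mathbf\Sigma)$, the excess reconstruction risk of principal component analysis. Reiß and Wahl (2020) stress that this risk behaves differently from the angles between subspaces. Bounding it directly is what keeps $\lambda_1/\lambda_r$ out of our argument.

The fluctuations of $T_2/\tau$ have order $\sqrt p$, and $p/n^2\to0$ says exactly that $\eta=o(\sqrt p)$. This leads to the theorem.

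**Theorem 1.** *Let Assumption 1 hold with $p/n^2\to0$ and $\|\mu_1-\mu_2\|^2=O(\sqrt p/n)$. If either $\lambda_r/\eta\to\infty$ or $\mu_1=\mu_2$, then*

$$\frac{T_2-\|\mathbf H(\mu_1-\mu_2)\|^2}{\sigma^2\sqrt{2\tau^2p}}\xrightarrow{\mathcal L}N(0,1). \tag{6}$$

**Remark 4.** Theorem 3 of WX asserts (6) under the same conditions on $p$ and $\mu_1-\mu_2$. It assumes in addition that $n_1/n_2\to c\in(0,\infty)$ and that $\kappa^{-1}p^\beta\le\lambda_r\le\lambda_1\le\kappa p^\beta$ for constants $\kappa>1$ and $\beta\ge1/2$. These conditions give $\lambda_r/\eta\ge\kappa^{-1}\sqrt p/\eta\to\infty$. Thus Theorem 1 contains their theorem in full.

The test of WX rejects $H_0$ when

$$Q=\frac{T_2}{\sqrt{2\tau^2D}},\qquad D=\sum_{i=1}^rc_i^2+2\hat\sigma_*^2\sum_{i=1}^rc_i+(p-r)\hat\sigma_*^4,$$

exceeds the upper $\alpha$ quantile of $\{\chi^2_{p-r}-(p-r)\}/\sqrt{2(p-r)}$. (They print $\sigma^2$ in the middle term of $D$; the next result holds for either version.) Let $\Phi$ be the standard normal distribution function.

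**Corollary 1.** *In the setting of Theorem 1, the test rejects with probability*

$$\Phi\left(-\Phi^{-1}(1-\alpha)+\frac{\|\mathbf H(\mu_1-\mu_2)\|^2}{\sigma^2\sqrt{2\tau^2p}}\right)+o(1).$$

**Remark 5.** Under $H_0$ some of the $\lambda_i$ may vanish. The test therefore has asymptotic level $\alpha$ whenever $p/n^2\to0$ and $r$ is a fixed upper bound on the number of spikes. P. Wang (2026, Theorem 3) allows such an upper bound for a different test.

## 4. Concluding remarks

The table lists the tasks in the proof of (6) and how each argument handles them.

| Task | WX | This paper |
|---|---|---|
| Noise matrix | Deviation bounds for both extreme singular values (their Lemma 4 and Corollary 3) | One moment bound |
| Estimated subspace | Auxiliary matrix, eigengap event and a cited $\sin\Theta$ theorem (their Lemmas 3 and 6) | Identity (7) |
| Noise variance | Weyl's inequality and eigenvalue expansions (their Lemmas 2 and 5) | The same identity |
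| Corrections $c_i$ | Ratio consistency of $\hat\lambda_i$ (their Proposition 2) | An average does not exceed its largest term |
| Limit law | Conditional limit theorem for quadratic forms (their Lemma 1), Lévy metric and subsequences | Ordinary central limit theorem for $\chi^2_p$ |

The last simplification comes from writing the mean difference as a factor part plus independent isotropic noise. The leading term is then the squared length of the noise, which does not involve $\mathbf S$.

Beyond linear algebra and elementary probability, the proof uses only the joint law of the means and covariance matrix of normal samples. Normality makes these independent, and we make no claim for non-normal data.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\mathbf Y\mathbf Y^T$ with eigenvalues $d_1\ge\dots\ge d_p$. The weights $\|\mathbf Pu_j\|^2$ lie in $[0,1]$ and sum to $r$, so

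$$\|\mathbf P\mathbf Y\|_F^2=\sum_jd_j\|\mathbf Pu_j\|^2\le d_1+\dots+d_r=\|\hat{\mathbf P}\mathbf Y\|_F^2.$$

Hence $\|\hat{\mathbf H}\mathbf Y\|_F\le\|(\mathbf I_p-\mathbf P)\mathbf Y\|_F=\|(\mathbf I_p-\mathbf P)\mathbf G\|_F\le\|\mathbf G\|_F$. This is the least squares property of Eckart and Young (1936).

Let $\mathbf\Pi$ project onto the sum of the ranges of $\mathbf P$ and $\hat{\mathbf P}$. Its rank is at most $2r$, so $\|\mathbf\Pi\mathbf G\|_F^2\le2r\|\mathbf G\|^2$. The columns of $\mathbf G-\hat{\mathbf H}\mathbf Y=\hat{\mathbf P}\mathbf Y-\mathbf M$ lie in the range of $\mathbf\Pi$. Thus $\mathbf G$ and $\hat{\mathbf H}\mathbf Y$ have the same component orthogonal to that range, and Pythagoras' theorem gives

$$0\le\|\mathbf G\|_F^2-\|\hat{\mathbf H}\mathbf Y\|_F^2=\|\mathbf\Pi\mathbf G\|_F^2-\|\mathbf\Pi\hat{\mathbf H}\mathbf Y\|_F^2. \tag{7}$$

This proves the first bound and shows that $\|\mathbf\Pi\hat{\mathbf H}\mathbf Y\|_F\le\|\mathbf\Pi\mathbf G\|_F$. Since $\mathbf\Pi\mathbf M=\mathbf M$ and $\hat{\mathbf H}\mathbf\Pi=\mathbf\Pi-\hat{\mathbf P}=\mathbf\Pi\hat{\mathbf H}$,

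$$\|\hat{\mathbf H}\mathbf M\|_F=\|\mathbf\Pi\hat{\mathbf H}\mathbf Y-\hat{\mathbf H}\mathbf\Pi\mathbf G\|_F\le2\|\mathbf\Pi\mathbf G\|_F,$$

which proves the second. □

**Proof of Lemma 2.** Take $z\sim N_m(0,\mathbf I_m)$ independent of $\mathbf G$. Given $z$, the variable $\|\mathbf Gz\|^2$ is distributed as $\|z\|^2\chi_p^2$. Given $\mathbf G$, it is at least $\|\mathbf G\|^2(v^Tz)^2$, where $v$ is a leading unit eigenvector of $\mathbf G^T\mathbf G$ and $(v^Tz)^2\sim\chi_1^2$. Taking $m$th moments,

$$\mathrm E\|\mathbf G\|^{2m}\;\mathrm E(\chi_1^2)^m\le \mathrm E(\chi_m^2)^m\;\mathrm E(\chi_p^2)^m.$$

Now $\mathrm E(\chi_k^2)^m=\prod_{j=0}^{m-1}(k+2j)$ and $(m+2j)/(1+2j)\le(m+j)/(1+j)$. Therefore

$$\mathrm E\|\mathbf G\|^{2m}\le(p+2m)^m\prod_{j=0}^{m-1}\frac{m+j}{1+j}=(p+2m)^m\binom{2m-1}{m}\le\{4(p+2m)\}^m.$$

Jensen's inequality finishes the proof. □

## Appendix B. Proofs for Section 3

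Dividing the data by $\sigma$ divides $T_2$, $\hat\sigma_*^2$, $c_i$, $\lambda_i$ and $\|\mathbf H(\mu_1-\mu_2)\|^2$ by $\sigma^2$. We may therefore take $\sigma=1$. Put $\mathbf B=\mathbf V\mathbf\Lambda^{1/2}$ and $\theta=\tau^{-1/2}(\mu_1-\mu_2)$, so that $\mathbf\Sigma=\mathbf B\mathbf B^T+\mathbf I_p$.

The vector $\tau^{-1/2}(\bar X_1-\bar X_2)\sim N_p(\theta,\mathbf\Sigma)$ is independent of $m\mathbf S\sim\mathrm{Wishart}_p(m,\mathbf\Sigma)$. Our assertions depend only on their joint law, so we may write

$$\tau^{-1/2}(\bar X_1-\bar X_2)=\theta+\mathbf Bf+g,\qquad m\mathbf S=\mathbf Y\mathbf Y^T,\qquad\mathbf Y=\mathbf B\mathbf F+\mathbf G. \tag{8}$$

Here all entries of $f\in\mathbb R^r$, $g\in\mathbb R^p$, $\mathbf F\in\mathbb R^{r\times m}$ and $\mathbf G\in\mathbb R^{p\times m}$ are independent $N(0,1)$ variables.

**Proof of Proposition 1.** Lemma 1 applies with $\mathbf M=\mathbf B\mathbf F$. Lemma 2 and Markov's inequality give $\|\mathbf G\|^2=O_P(p+m)$.

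(a) By the law of large numbers, the $r\times r$ matrix $\mathbf F\mathbf F^T/m$ tends to $\mathbf I_r$ in probability. So, with probability tending to one, all eigenvalues of $\mathbf F\mathbf F^T$ exceed $m/2$. On this event

$$\|\hat{\mathbf H}\mathbf B\|_F^2\le\frac2m\|\hat{\mathbf H}\mathbf B\mathbf F\|_F^2\le\frac{16r}{m}\|\mathbf G\|^2=O_P(\eta).$$

(b) Since $\|\mathbf G\|_F^2\sim\chi^2_{pm}$ and $\sqrt{pm}\le p+m$, we have $\|\mathbf G\|_F^2=pm+O_P(p+m)$. By (4) and the first bound in (3),

$$(p-r)\hat\sigma_*^2=\frac{\|\hat{\mathbf H}\mathbf Y\|_F^2}{m-r}=\frac{pm+O_P(p+m)}{m-r}=p+O_P(\eta).$$

Consistency follows because $\eta/p\to0$.

(c) The rank of $\mathbf S$ is at most $m$, so at most $m-r$ of the eigenvalues $\ell_j$ with $j>r$ are nonzero. For $i\le r$ none of them exceeds $\ell_i$, and (4) gives

$$a_i:=\hat\lambda_i+\hat\sigma_*^2=\ell_i-\frac1{m-r}\sum_{j>r}\ell_j\ge0.$$

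(The noise-reduction estimator of Yata and Aoshima (2012) is nonnegative for the same reason.) Consequently,

$$|c_i|=\frac{p\hat\sigma_*^2\,|a_i-\hat\sigma_*^2|}{na_i+p\hat\sigma_*^2}\le\Big(\frac pn+1\Big)\hat\sigma_*^2=O_P(\eta).\qquad\square$$

**Proof of Theorem 1.** We have $\eta=o(\sqrt p)$. Since $\tau\ge4/n$, we also have $\|\theta\|=O(p^{1/4})$. Put $w=\hat{\mathbf H}(\theta+\mathbf Bf)$. By (8) and $\hat{\mathbf H}w=w$,

$$\tau^{-1}\|\hat{\mathbf H}(\bar X_1-\bar X_2)\|^2=\|\hat{\mathbf H}g+w\|^2=\|g\|^2-\|\hat{\mathbf P}g\|^2+2g^Tw+\|w\|^2. \tag{9}$$

Proposition 1(a) gives $\|w-\hat{\mathbf H}\theta\|\le\|\hat{\mathbf H}\mathbf B\|_F\|f\|=o_P(p^{1/4})$. Hence

$$\|w\|=O_P(p^{1/4}),\qquad \|w\|^2=\|\hat{\mathbf H}\theta\|^2+o_P(\sqrt p).$$

The vector $g$ is independent of $(\hat{\mathbf P},w)$. So $\|\hat{\mathbf P}g\|^2\sim\chi_r^2$, and $g^Tw$ is distributed as $\|w\|$ times an independent $N(0,1)$ variable. Both terms are $o_P(\sqrt p)$. Substituting (9) and Proposition 1(b), (c) into (5), we obtain

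$$\tau^{-1}T_2-\|\hat{\mathbf H}\theta\|^2=\|g\|^2-p+o_P(\sqrt p). \tag{10}$$

It remains to replace $\hat{\mathbf H}$ by $\mathbf H$ in (10). If $\mu_1=\mu_2$, there is nothing to do. If $\lambda_r/\eta\to\infty$, Proposition 1(a) gives

$$\|\hat{\mathbf H}-\mathbf H\|_F^2=2r-2\operatorname{tr}(\hat{\mathbf P}\mathbf P)=2\|\hat{\mathbf H}\mathbf V\|_F^2\le\frac{2}{\lambda_r}\|\hat{\mathbf H}\mathbf B\|_F^2=o_P(1),$$

so that $\|\hat{\mathbf H}\theta\|^2-\|\mathbf H\theta\|^2=\theta^T(\hat{\mathbf H}-\mathbf H)\theta=o_P(\sqrt p)$.

In both cases the left side of (6) equals

$$\frac{\tau^{-1}T_2-\|\mathbf H\theta\|^2}{\sqrt{2p}}=\frac{\|g\|^2-p}{\sqrt{2p}}+o_P(1).$$

Since $\|g\|^2\sim\chi_p^2$, the central limit theorem and Slutsky's theorem give (6). □

**Proof of Corollary 1.** Proposition 1(b), (c) and $\eta^2=o(p)$ give $D/p\xrightarrow{P}1$. The sequence $\Delta=\|\mathbf H\theta\|^2/\sqrt{2p}$ is bounded, so Theorem 1 yields $Q-\Delta\xrightarrow{\mathcal L}N(0,1)$. The distribution functions converge uniformly because $\Phi$ is continuous. The critical value tends to $\Phi^{-1}(1-\alpha)$, and the formula follows. □

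## References

Aoshima, M., Yata, K., 2018. Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statistica Sinica 28, 43–62.

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. The Annals of Statistics 38, 808–835.

Dartois, S., McKenna, B., 2026. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. 1. North-Holland, Amsterdam, pp. 317–366.

Dixon, J.D., 1983. Estimating extremal eigenvalues and condition numbers of matrices. SIAM Journal on Numerical Analysis 20, 812–814.

Eckart, C., Young, G., 1936. The approximation of one matrix by another of lower rank. Psychometrika 1, 211–218.

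Luo, Y., Han, R., Zhang, A.R., 2021. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. Linear Algebra and its Applications 630, 225–240. arXiv:2008.01312.

Reiß, M., Wahl, M., 2020. Nonasymptotic upper bounds for the reconstruction error of PCA. The Annals of Statistics 48, 1098–1123.

Wang, J., Huang, X., Feng, L., 2026. Factor-adjusted location tests for high-dimensional time series. arXiv:2608.08483.

Wang, P., 2026. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wang, R., Xu, X., n.d. High-dimensional two-sample test under spiked covariance. Manuscript.

Wang, R., Xu, X., 2018. On two-sample mean tests under spiked covariances. Journal of Multivariate Analysis 167, 225–249.

Yata, K., Aoshima, M., 2012. Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. Journal of Multivariate Analysis 105, 193–215.

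Zhang, A., Xia, D., 2018. Tensor SVD: statistical and computational limits. IEEE Transactions on Information Theory 64, 7311–7338.
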